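# How small must δ be? Size-independent rates for $\ell_2-\ell_0$ image regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth $\ell_2-\ell_0$ criteria are known to approach their $\ell_0$ counterpart as the smoothing parameter $\delta$ vanishes, for a fixed problem. We determine the error on the optimal value per pixel, in the worst case over the data and the image size. For first-order differences it is $O(\delta)$, and we obtain the sharp constant on the square grid. For the Hessian penalty it is $(\ln(1/\delta))^{-1/2+o(1)}$. An accuracy $\varepsilon$ therefore calls for $\delta$ of order $\varepsilon$ in the first case, and for $\delta=\exp(-\varepsilon^{-2+o(1)})$ in the second. The order of the derivatives does not explain this contrast, since the error for the Laplacian on large images is again $O(\delta)$.

## 1 Introduction

This paper quantifies the error made when an $\ell_0$ image prior is replaced by a smooth one. We compare the criteria
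$$F_\delta(x)=f(x)+\sum_{s=1}^S\psi_\delta(\|V_sx\|),\qquad F_0(x)=f(x)+\lambda\,\ell_0(Vx),$$
where $x\in\mathbb R^N$, $f$ is a smooth data-fidelity term, $V$ stacks the matrices $V_s\in\mathbb R^{P_s\times N}$, and $\ell_0(Vx)=\#\{s:V_sx\ne0\}$. The potential $\psi_\delta$ is quadratic near $0$ and levels off at $\lambda>0$ for arguments much larger than $\delta$.

Chouzenoux, Jezierska, Pesquet and Talbot [2, Section 2.3] proved by epi-convergence that $\inf F_\delta\to\inf F_0$ for every $V$, and inferred that a small enough $\delta$ provides a good approximation. Their argument gives no rate. Nor does it distinguish between the two operators appearing in their experiments, the gradient and the Hessian. We ask whether $\delta$ can be chosen independently of the data and of the image size, and how small it must then be.

The closest results we know of do not settle this question. The consistency and exactness theorems in [4, 9, 16] concern penalties on the coordinates of $x$, and the exact penalties are nonsmooth at $0$. The error bounds for Gaussian smoothing in [13] depend on the dimension and on the conditioning of submatrices. For $\ell_q$ penalties with $q>0$, a per-pixel bound follows from the uniform convergence of the smoothed potential [12, Lemma 8]. This fails for $q=0$, where the limit is discontinuous.

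We obtain the following results:

- denoising is the worst case among all smooth data-fidelity terms;
- for the anisotropic gradient, the normalized worst-case error per pixel is $\delta/\sqrt6+o(\delta)$, for each of the five potentials in [2];
- for scalar rows, the error is bounded by a spectral quantity, which gives polynomial rates for the Laplacian and for one-dimensional differences of any order;
- for the Hessian, it is of order $1/\sqrt{\ln(1/\delta)}$, up to a factor $\sqrt{\ln\ln(1/\delta)}$. This is the main result.

Section 2 defines the worst-case error, and section 3 treats the polynomial rates. The Hessian is studied in section 4. Section 5 gives an explicit image with bounded gray levels on which the error is logarithmic.

## 2 The worst-case error

### 2.1 Reduction to denoising

**Assumption 1.**

(i) $f$ is bounded from below and has a $\beta$-Lipschitzian gradient, with $\beta>0$.

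(ii) $\psi_\delta(t)=\lambda\varphi(t^2/(2\delta^2))$, where $\varphi$ is continuous and $u/(1+u)\le\varphi(u)\le\min(u,1)$ for $u\ge0$.

This assumption is in force throughout. Item (ii) covers the truncated quadratic, Geman-McClure, Welsch, hyperbolic tangent and Tukey potentials of [2]. For these, $\varphi(u)$ is respectively $\min(u,1)$, $u/(1+u)$, $1-e^{-u}$, $\tanh u$ and $1-(1-u/3)_+^3$.

Let $G_\delta(\cdot\,;y)$ and $G_0(\cdot\,;y)$ denote the criteria obtained for $f=\frac12\|\cdot-y\|^2$ and $\lambda=1$. We set
$$\Gamma_\delta(V)=\sup_{y\in\mathbb R^N}\big(\min G_0(\cdot\,;y)-\min G_\delta(\cdot\,;y)\big).$$

**Proposition 1.** *We have*
$$0\le\inf F_0-\inf F_\delta\le\lambda\,\Gamma_{\delta\sqrt{\beta/\lambda}}(V),$$
*and no smaller bound holds for all admissible $f$. Moreover, for every $x$ there exists $x'$ such that*
$$F_0(x')+\tfrac\beta2\|x'-x\|^2\le F_\delta(x)+\lambda\,\Gamma_{\delta\sqrt{2\beta/\lambda}}(V).$$

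*Proof.* Clearly $F_\delta\le F_0$. Fix $x$ and $\mu\ge\beta$, and consider the tangent majorant
$$q(x')=f(x)+\nabla f(x)^\top(x'-x)+\tfrac\mu2\|x'-x\|^2.$$
After rescaling the variable by $\sqrt{\mu/\lambda}$, the two criteria with data term $q$ become $\lambda G_{\delta\sqrt{\mu/\lambda}}$ and $\lambda G_0$, up to a common constant. A minimizer $x'$ of $q+\lambda\ell_0(V\cdot)$ thus satisfies
$$F_0(x')+\tfrac{\mu-\beta}2\|x'-x\|^2\le q(x')+\lambda\ell_0(Vx')\le F_\delta(x)+\lambda\Gamma_{\delta\sqrt{\mu/\lambda}}(V).$$
Take $\mu=\beta$ and $\mu=2\beta$. The functions $f=\frac\beta2\|\cdot-y\|^2$ show that the first bound is optimal. ∎

**Remark 1.** When $\Gamma_\delta$ is small, every minimizer of $F_\delta$ is therefore close to a near-minimizer of $F_0$. Exact minimizers admit no such uniform statement. Indeed, take $V$ to be the identity, the truncated quadratic potential, and $2<y_i^2<2+2\delta^2$ for all $i$. The minimizers of $G_0$ and $G_\delta$ are then $y$ and $\delta^2y/(1+\delta^2)$.

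### 2.2 Removing blocks

For $I\subset\{1,\dots,S\}$, let $V_I=(V_s)_{s\in I}$.

**Proposition 2.**

(i) *$\Gamma_\delta(V)\le\Gamma_\delta(V_I)+S-|I|$.*

(ii) *If $I=\{s:V_sx^0=0\}$ for some $x^0$, then $\Gamma_\delta(V)\ge\Gamma_\delta(V_I)$.*

(iii) *$\Gamma_\delta$ is additive over families of blocks acting on disjoint sets of pixels.*

*Proof.* Each block contributes between $0$ and $1$ to either criterion, which gives (i). Item (iii) follows from separability.

For (ii), fix $y$ and use the data $y+Mx^0$. The minimum values for $V_I$ do not depend on $M$. Adding the other blocks raises $\min G_\delta$ by at most $S-|I|$. A minimizer $x$ of the full $G_0$ lies within distance $\sqrt{2S}$ of the data. For large $M$, it therefore has $V_sx\neq0$ for all $s\notin I$, so that $\min G_0$ is raised by at least $S-|I|$. ∎

## 3 Operators with a polynomial rate

### 3.1 First-order differences

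We round a minimizer of $G_\delta$ by subtractive dithering [15], with one dither value shared by all pixels.

**Theorem 1.** *If every row of $V$ has the form $x\mapsto x_i-x_j$ and $P=\sum_sP_s$, then*
$$\Gamma_\delta(V)\le\delta\sqrt{NP/3}.$$
*For the anisotropic gradient on the $n\times n$ grid, with one block per pair of adjacent pixels,*
$$\sup_n\frac{\Gamma_\delta(V)}{n^2}=\frac{\delta}{\sqrt6}+O(\delta^{4/3})\qquad(\delta\to0).$$

*Proof.* Let $x$ minimize $G_\delta$, let $h>0$, let $U$ be uniform on $[0,1]$, and put
$$x_i'=h\big(\lfloor x_i/h+U\rfloor+\tfrac12-U\big).$$
Each $x_i'-x_i$ is uniform on $[-h/2,h/2]$, so the data term increases by $Nh^2/24$ on average.

For a block $s$, set $\tau=\sqrt{P_s}\|V_sx\|/h$ and $a=2P_s\delta^2/h^2$. Then $\mathbb P(V_sx'\ne0)\le\min(1,\tau)$, while this block contributes at least $\tau^2/(a+\tau^2)$ to $G_\delta(x;y)$. The difference is at most $a$. This is clear for $\tau\ge1$, and for $\tau\le1$ it follows from
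$$\tau^2-(\tau-a)(a+\tau^2)=(1-\tau)(\tau^2-a\tau)+a^2\ge0.$$
Hence $\Gamma_\delta(V)\le Nh^2/24+2P\delta^2/h^2$. Optimizing $h$ gives the first claim.

On the grid, $P_s=1$ and $P\le2N$. We now use the step $4h$ with probability $\theta$, and the step $h$ otherwise. If $\tau\ge2$, the excess of a block is at most $a/4$. If $\tau\le2$, then $\mathbb P(V_sx'\ne0)\le\min(\tau,1-\theta/2)$. A positive excess then forces $\tau<a+\tau^2<2a/\theta$, and it is at most
$$\tau-\frac{\tau^2}{a+\tau^2}\le\frac{a+\tau^2}4\le\frac a4+\frac{a^2}{\theta^2}.$$
Thus $\Gamma_\delta(V)/N\le(1+15\theta)h^2/24+a/2+2a^2/\theta^2$. The choice $h^4=24\delta^2$ and $\theta=\delta^{1/3}$ yields the upper bound.

For the lower bound, let $u=\delta/\sqrt{96}$, $t^2=192u^3$ and $y(i,j)=t(i+j)$. Then $G_\delta(y;y)\le Nt^2/\delta^2=2uN$. Share the data term of $G_0(x;y)$ equally between the rows and the columns of the image. On any of these $2n$ lines, a maximal run of $k$ equal values of $x$, counted together with one jump, costs at least
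$$\frac{t^2k(k^2-1)}{48}+1=k\Big(4u^3k^2+\frac1k-4u^3\Big)\ge k(3u-4u^3).$$
One jump per line has been overcounted. Therefore $\Gamma_\delta(V)/N\ge4u-8u^3-2/n$, where $4u=\delta/\sqrt6$. ∎

### 3.2 Non-redundant operators

We now round by determinantal sampling. The formula for the expected projection used below is known [3], and its graph version underlies the estimators in [14].

**Theorem 2.** *If $P_s=1$ for every $s$, then $\Gamma_\delta(V)\le2\operatorname{tr}\big((\mathrm{Id}+\delta^{-2}VV^\top)^{-1}\big)$.*

*Proof.* The half-quadratic identity $u/(1+u)=\min_{0\le b\le1}\big(b^2u+(1-b)^2\big)$ provides $b\in[0,1]^S$ such that
$$\min G_\delta(\cdot\,;y)\ge\tfrac12\|y\|^2-\tfrac12y^\top M^{-1}y+\sum_s(1-b_s)^2,$$
where $M=\mathrm{Id}+\sum_sa_sa_s^\top$ and $a_s=b_sV_s^\top/\delta$. By the Cauchy-Binet formula, the Gram determinants of the families $(a_s)_{s\in J}$ add up to $\det M$. Draw $J$ with probability proportional to these determinants, and let $x'$ be the projection of $y$ onto $\operatorname{Ker}V_J$.

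Appending $y$ to the family multiplies its Gram determinant by $\|x'\|^2$. Hence
$$\mathbb E\|x'\|^2=\frac{\det(M+yy^\top)-\det M}{\det M}=y^\top M^{-1}y.$$
Since $\|x'-y\|^2=\|y\|^2-\|x'\|^2$, it follows that
$$\min G_0-\min G_\delta\le\sum_s\big(\mathbb P(s\notin J)-(1-b_s)^2\big).$$

We have $\mathbb P(s\notin J)=1/(1+b_s^2\kappa_s(b))$, where $\kappa_s(b)=\delta^{-2}V_s(M-a_sa_s^\top)^{-1}V_s^\top$. The latter number is at least $\kappa_s:=\kappa_s(1,\dots,1)$. For $\kappa_s>0$, the Cauchy-Schwarz inequality gives $(1+b_s^2\kappa_s)\big((1-b_s)^2+1/\kappa_s\big)\ge1$. The $s$th term is thus at most $\min(1,1/\kappa_s)\le2/(1+\kappa_s)$. Finally, Cramer's rule shows that $1/(1+\kappa_s)$ is the $s$th diagonal entry of $(\mathrm{Id}+\delta^{-2}VV^\top)^{-1}$. ∎

**Example 1.** For a periodic convolution with frequency response $\hat v$, the bound divided by $N$ tends to the mean of $2\delta^2/(\delta^2+|\hat v|^2)$ as the grid grows. This mean is $O(\delta)$ for the two-dimensional Laplacian, and $O(\delta^{1/k})$ for one-dimensional differences of order $k$.

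## 4 The Hessian penalty

Let $D_jx(s)=x(s+e_j)-x(s)$ for $s\in\mathbb Z^2$ and $j\in\{1,2\}$. We consider the Hessian blocks of [2, 10], written with forward differences:
$$V_sx=\big(D_1^2x(s),\ \sqrt2\,D_1D_2x(s),\ D_2^2x(s)\big).$$
With an $\ell_2-\ell_0$ potential, they define a model of weak plate type [1]. The stencil of $V_s$ is the six-pixel triangle $s+\{(a,b)\in\mathbb N^2:a+b\le2\}$. On a finite grid we keep the blocks whose stencil fits inside.

We will use three elementary facts.

- $V_sx=0$ if and only if $x$ is affine on the stencil. In particular, $V_sx\ne0$ when $x$ takes exactly two values on it.
- Horizontally or vertically adjacent stencils share three non-collinear pixels. If $x$ is affine on each, it is affine on their union.
- $\|V\|\le8$, $\|V_sx\|\le8\|x\|_\infty$, and $V_s^\top V_s$ has integer entries.

### 4.1 Preliminary results

We build a planar linear system which can be solved with an error exponentially small in its *area*, although every nearby vector violates a number of equations proportional to its *height*. We then encode it into the Hessian.

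Below, $L$ is a large integer, $m=\lceil L\ln L\rceil$ and $\epsilon_L=e^{-L^2\ln L}$. The constants $c>0$ and those implied by $O(\cdot)$ are absolute.

Let $A$ be the companion matrix of $p(X)=X^L-3X^{L-1}-1$:
$$Av=\big(v^{(2)},\dots,v^{(L)},\,v^{(1)}+3v^{(L)}\big).$$
By Rouché's theorem, $L-1$ roots of $p$ lie in the open unit disk. Since $p(0)=-1$, $p$ is irreducible over $\mathbb Q$ (Perron's criterion). The remaining root $\alpha\in(3,4)$ satisfies $\alpha-3=\alpha^{1-L}$.

Given $w=(w_0,\dots,w_{2L-1})$, consider the following system in the unknowns $v_j\in\mathbb R^L$, with the convention $v_{-m}=v_{2L+m}=0$:
$$\begin{aligned}(A-3)v_{j+1}&=v_j&&(-m\le j<0),\\ v_{j+1}&=(A+w_j)v_j&&(0\le j<2L),\\ v_{j+1}&=(A-3)v_j&&(2L\le j<2L+m).\end{aligned}\tag{1}$$

**Lemma 1.** *There exists $w\in\{1,\dots,L^6\}^{2L}$ with the following properties.*

(i) *Some $v^*$ satisfies each scalar equation of (1) up to $\epsilon_L$, and all entries of $v_0^*,\dots,v_{2L}^*$ are at least $1$.*

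(ii) *Every real $v$ for which $v_0,\dots,v_{2L}$ are all nonzero violates more than $L/2$ scalar equations.*

*Proof.* (i) Any $w$ will do. Take the eigenvector $v_0^*=(1,\alpha,\dots,\alpha^{L-1})$ and propagate it in both directions. Only the first and last vector equations fail, with residuals at most $3^{-m(L-1)}(L^6+4)^{2L}4^L\le\epsilon_L$.

(ii) Fix a set $E$ of $\lfloor L/2\rfloor$ scalar equations. Call $w$ *bad for $E$* if some $v$ with $v_0,\dots,v_{2L}$ all nonzero satisfies every equation outside $E$. The solution space is rational, so $v$ may be taken rational. Let $v_{j,i}$ denote the coordinates of $v_j$ in a complex eigenbasis of $A$, with eigenvalues $\alpha_i$. As $p$ is irreducible, all these coordinates are nonzero for $0\le j\le2L$.

Add an unknown $\rho_e$ to the right-hand side of each $e\in E$. Since $A-3$ is invertible, forward substitution from $v_{-m}=0$ expresses every $v_j$ as a polynomial in $(\rho,w)$ of degree at most $2L+1$. The $L$ equations $v_{2L+m}(\rho,w)=0$ define a complex algebraic set $Z$. The vector $v_0$ depends only on $\rho$. On $Z$, the same holds for $v_{2L}$, by backward substitution.

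Let $Y$ be an irreducible component of $Z$ containing one of the rational points arising from a bad $w$. We claim that
$$\dim Y\le|E|+L.\tag{2}$$
In the function field of $Y$, the elements $v_{j,i}$ and $\alpha_i+w_j$ with $0\le j<2L$ are nonzero, because they do not vanish at that point. Call $j\in\{0,\dots,2L-1\}$ *free* if $w_j$ is transcendental over the subfield $\mathbb K_j=\mathbb C(\rho,w_0,\dots,w_{j-1})$. To obtain (2), it suffices to show that at most $L$ indices are free.

Let $d$ denote the differential relative to $\mathbb C(\rho)$, and let $h_j$ be the rank of $(dv_{j,i})_{1\le i\le L}$. Then $h_0=h_{2L}=0$, and
$$\frac{dv_{j+1,i}}{\alpha_i+w_j}=dv_{j,i}+\frac{v_{j,i}}{\alpha_i+w_j}\,dw_j.\tag{3}$$
Hence $h_{j+1}\ge h_j-1$ for every $j$.

Suppose that $j$ is free. The $v_{j,i}$ belong to $\mathbb K_j$, so $dw_j$ is not in the span of the $dv_{j,i}$. A vector $a$ is therefore a linear relation among the forms (3) if and only if
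$$\sum_ia_i\,dv_{j,i}=0\qquad\text{and}\qquad\sum_i\frac{a_iv_{j,i}}{\alpha_i+w_j}=0.$$
If $h_j<L$, the first equation has a nonzero solution in $\mathbb K_j^L$. This solution fails the second equation, because $w_j$ is transcendental over $\mathbb K_j$ and the $\alpha_i$ are distinct. Thus $h_{j+1}=\min(h_j+1,L)$ for free $j$.

If the sequence $(h_j)$ reaches $L$, it needs at least $L$ non-free indices to return to $0$. Otherwise, there are at least as many non-free indices as free ones. In both cases at most $L$ indices are free, which proves (2).

We now use three standard consequences of the Bézout inequality [6, 7]:

- the degrees of the irreducible components of a set defined by $k$ polynomials of degree at most $D$ add up to at most $D^k$;
- passing to the closure of a linear projection does not increase the degree;
- an irreducible variety of dimension $r$ and degree $\Delta$ has at most $\Delta Q^r$ points with coordinates in $\{1,\dots,Q\}$.

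At most $(2L+1)^L(L^6)^{3L/2}$ vectors $w$ are therefore bad for $E$. System (1) has at most $L^3$ scalar equations, so there are at most $L^{3L/2}$ sets $E$. Since $L^{3L/2}(2L+1)^LL^{9L}<L^{12L}$, some $w$ is bad for none of them. ∎

**Lemma 2.** *There exist a system of equations $\sum_i\sigma_{ei}z_i=0$ indexed by $e$, with $\sigma_{ei}\in\{0,\pm1\}$ and at most three unknowns per equation, and a vector $z^*$, such that:*

(i) *the equations occupy distinct sites $q_e\in(10\mathbb Z)^2$ of a rectangle of size $O(L\ln L)\times O(L)$, and two equations sharing an unknown are at distance $O(1)$;*

(ii) *$z^*$ satisfies each equation up to $\epsilon_L$;*

(iii) *every $z$ with $\|z-z^*\|_\infty<1$ violates more than $L/2$ equations.*

*Proof.* Each scalar equation of (1) expresses one unknown as an integer combination of at most two unknowns of an adjacent layer. Using the binary expansions of the coefficients, replace it by a program of copies, additions and subtractions, with its own auxiliary unknowns. The program has $O(\ln L)$ steps when $0\le j<2L$, and $O(1)$ steps otherwise. By recopying the inputs along the way, we ensure that each unknown is used only within $O(1)$ consecutive steps, the inputs at the beginning and the output at the end.

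Pad the programs of one layer to the same length. Write each along a horizontal row, from its input layer to its output layer. Order the rows by coordinate as $1,L,2,L-1,\dots$, so that cyclically consecutive coordinates are at most two rows apart. This gives (i).

Running the programs on $v^*$ defines $z^*$, with residuals only in their last steps. Any $z$ as in (iii) has $v_0,\dots,v_{2L}$ all nonzero. Each violated equation of (1) forces a violation in its own program, so Lemma 1 applies. ∎

**Definition 1.** A family $(U_s)$ of finite difference operators on $\mathbb Z^2$ *admits obstructions* if, for every large $L$, there exist a rectangle $B$ of size $O(L\ln L)\times O(L)$ and images $x^0,x^1$ such that, with $I=\{s:U_sx^0=0\}$:

(a) $\|U_sx^1\|=O(L\epsilon_L)$ for every $s\in I$;

(b) if $|x-x^1|<1/8$ on $B$, then $U_sx\ne0$ for at least $cL$ indices $s\in I$ whose stencil lies in $B$.

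Let $D_3=D_1-D_2$. Let $W$ be the family of scalar rows $D_1D_3x(s)$, $D_2D_3x(s)$ and $D_1D_2x(s)$, counted separately. The next encoding is in the spirit of hardness reductions for line sums in three directions [5] and for structured linear systems [8]. Here it must also preserve distances and the number of violated equations, up to constant factors.

**Lemma 3.** *$W$ admits obstructions.*

*Proof.* *Geometry of the rows.* View $\xi(s)=D_3x(s)$ as a value on the unit square whose upper right corner is $s$. The first two kinds of rows are the jumps of $\xi$ across unit edges.

Attach the row $\omega=D_1D_2x(s+e_1)$ to the diagonal segment joining $s$ to $s+(1,-1)$. When we travel along a diagonal in this direction, $\omega$ increases at the point $s$ by $\gamma(s)=D_1D_2\xi(s)$. This number is the alternating sum of the four values of $\xi$ around $s$. If $\xi$ is the indicator of a simple rectilinear polygon, $\gamma$ equals $\pm1$ at its corners and $0$ elsewhere.

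For finitely supported $\xi$, let $x[\xi]$ be the solution of $D_3x=\xi$ that vanishes when $s_1-s_2$ is very negative. Its $\omega$ is given by the partial sums of $\gamma$ along the diagonals. Adding a function of $s_1+s_2$ to $x$ leaves $\xi$ unchanged, and allows us to add any chosen constant to $\omega$ on each diagonal.

*One comb per unknown.* For an unknown $i$ of Lemma 2, let $[a_0,a_1]\times[b_0,b_1]$ be the smallest box containing the sites of its equations. Let $\Pi_i$ be the union of:

- the spine $[a_0-4,a_0-3]\times[b_0-4,b_1-3]$;
- the bars $[a_0-4,a_1+2]\times[b-4,b-3]$, for $b\in10\mathbb Z\cap[b_0,b_1]$;
- for each site $q_e=(a,b)$, the tooth $[a-1,a]\times[b-3,b]$ if $\sigma_{ei}=1$, or the tooth $[a,a+1]\times[b-3,b]$ if $\sigma_{ei}=-1$.

This is a simple polygon of diameter $O(1)$. Each $q_e$ with $\sigma_{ei}\neq0$ is a corner, at which $\gamma=\sigma_{ei}$. The coordinates of any other corner do not add up to a multiple of $10$.

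Each comb meets $O(1)$ others. We can thus choose colors $\chi_i\in\{1,\dots,k\}$, with $k=O(1)$, that differ for intersecting combs. Put $K=2k+1$ and
$$\Pi_i'=K\Pi_i+\chi_i(1,-1),\qquad\Pi_i''=K\Pi_i+(k+\chi_i)(1,-1).$$
Polygons with the same shift are disjoint. For the shift $t(1,-1)$, vertical sides have abscissa $t$ and horizontal sides have ordinate $-t$, modulo $K$. Consequently, boundaries meet only in transversal crossings of two sides, away from corners, at points where $s_1+s_2\notin K\mathbb Z$.

All corners lie on diagonals with $s_1+s_2\in K\mathbb Z$. Those with $s_1+s_2\in10K\mathbb Z$ lie in the disjoint stretches
$$\Sigma_e=\{Kq_e+t(1,-1):1\le t\le2k\}.$$
The stretch $\Sigma_e$ contains first one corner of each $\Pi_i'$ with $\sigma_{ei}\ne0$, then one corner of each corresponding $\Pi_i''$, and no other corner.

*The two images.* Choose reals $g_i$ that are linearly independent over $\mathbb Q$, and set
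$$x^1=x\Big[\sum_iz_i^*\mathbf 1_{\Pi_i'}\Big],\qquad x^0=x\Big[\sum_ig_i\big(\mathbf 1_{\Pi_i'}-\mathbf 1_{\Pi_i''}\big)\Big]+\zeta(s_1+s_2).$$
The function $\zeta$ is chosen to make $\omega$ nowhere zero on the diagonals with $s_1+s_2\in K\mathbb Z\setminus10K\mathbb Z$, and to leave it unchanged on the others.

For $x^0$, the values of $\gamma$ at the corners in $\Sigma_e$ add up to zero, but no proper nonempty initial part of them does. Hence $I$ consists exactly of:

1. the jumps across unit edges lying on no boundary;
2. the rows $\omega$ on diagonals with $s_1+s_2\notin K\mathbb Z$;
3. the rows $\omega$ on diagonals with $s_1+s_2\in10K\mathbb Z$, except those between the first and last corner of a stretch.

At $x^1$, rows of types 1 and 2 vanish, and a row of type 3 is a sum of $O(L)$ residuals $\sum_i\sigma_{ei}z_i^*$. This proves (a).

*Decoding.* Let $B$ contain all the polygons, with a large constant margin, and suppose that $|x-x^1|<1/8$ on $B$. Fix one unit edge on each boundary. Let $z_i'$ and $z_i''$ be the jumps of $D_3x$, inside minus outside, across the edges fixed for $\Pi_i'$ and $\Pi_i''$. Put $z_i=z_i'+z_i''$. A jump involves four pixels with coefficients $\pm1$, and $x^1$ decodes to $z^*$. Thus $\|z-z^*\|_\infty<1$.

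Suppose that all rows of $I$ within a sufficiently large constant distance of $\Sigma_e$ vanish at $x$. Then the jump is constant along the boundary of each polygon attached to an unknown of $e$. At a point lying on a single boundary, this follows from the rows of type 1. At a crossing, it follows from $\gamma=0$, which the rows of type 2 impose.

On $\Sigma_e$, the function $\gamma$ therefore equals $\sigma_{ei}z_i'$ or $\sigma_{ei}z_i''$ at the corners, and vanishes elsewhere. The rows of type 3 at the two ends of $\Sigma_e$ then give $\sum_i\sigma_{ei}z_i=0$.

Every equation violated by $z$ thus has a nonvanishing row of $I$ nearby. Each row is near $O(1)$ stretches, so (b) follows from Lemma 2(iii). ∎

**Lemma 4.** *The Hessian admits obstructions.*

*Proof.* Triangulate the plane by the lines on which $s_1$, $s_2$ or $s_1+s_2$ is an integer. A row of $W$ vanishes exactly when the image is affine on a parallelogram formed by two adjacent triangles. The three rows at $s$ are related to $V_sx$ by a fixed invertible matrix.

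Dilate the images of Lemma 3 by a factor $5$, and interpolate them affinely on the dilated triangles. This defines $x^0$, $x^1$ and $I=\{s:V_sx^0=0\}$. Take for $B$ the dilated rectangle, with a constant margin. On interpolated images, a fine row of $W$ is either identically zero or one fifth of a coarse row. If $s\in I$, the coarse rows involved at $s$ vanish at the coarse $x^0$. Property (a) follows.

For (b), sample $x$ on $5\mathbb Z^2$. By Lemma 3, at least $cL$ coarse rows vanish at $x^0$ but not at $x$. Consider one of them, and let $\Delta$ be the dilated stencil triangle to which it belongs. We claim that $V_sx\ne0$ for some $s\in I$ whose stencil lies in $\Delta$.

The affine symmetries of $\Delta$ permute the fine stencils. We may thus assume that $\Delta$ has vertices $(0,0)$, $(10,0)$, $(0,10)$, and that the parallelogram is $[0,5]^2$. The image $x^0$ is affine on this square, and also on the triangle with vertices $(5,0)$, $(10,0)$, $(5,5)$. All stencils contained in either set belong to $I$.

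Suppose that $x$ is affine on all of these stencils. By those in the square, $x$ agrees with a single affine function at $(0,0)$, $(0,5)$, $(5,0)$ and $(5,1)$. By those in the triangle, $x$ is affine on $\{5\}\times[0,5]$, so it also agrees with that function at $(5,5)$. The coarse row then vanishes at $x$, a contradiction.

Each fine stencil is charged by $O(1)$ coarse rows, which proves (b). ∎

### 4.2 Rate theorem

The upper bound below uses the integrality argument behind Lück's logarithmic spectral estimate [11].

**Theorem 3.** *Let $V$ be the Hessian on the $n\times n$ grid, and let $\Lambda=\ln(1/\delta)$. There exist absolute constants $c,C,\delta_0>0$ such that, for $\delta\le\delta_0$ and $n\ge C\sqrt{\Lambda\ln\Lambda}$,*
$$\frac{c}{\sqrt{\Lambda\ln\Lambda}}\le\frac{\Gamma_\delta(V)}{n^2}\le\frac{C}{\sqrt\Lambda}.$$
*The upper bound holds for every $n$.*

*Proof.* *Upper bound.* Cut the grid into squares of side $k=\lfloor\sqrt\Lambda/3\rfloor$, truncated at the border. At most $4n^2/k$ stencils meet several squares. By Proposition 2(i) and (iii), it remains to bound the error on one square, with $\nu\le k^2$ pixels.

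Let $x$ minimize $G_\delta$ on this square, so that $\|x-y\|^2\le2\nu$. Let $I=\{s:\|V_sx\|^2\le\delta\}$, and let $x'$ be the projection of $x$ onto $\operatorname{Ker}V_I$.

The product of the nonzero eigenvalues of the integer matrix $V_I^\top V_I$ is a positive integer, and each is at most $64$. The nonzero singular values of $V_I$ are therefore at least $8^{-\nu}$. It follows that
$$\|x'-x\|\le8^{k^2}\sqrt{\delta\nu}\le\delta^{1/4}\sqrt\nu.$$
Each block outside $I$ contributes at least $1-2\delta$ to $G_\delta(x;y)$. Hence
$$G_0(x';y)-G_\delta(x;y)\le\nu\big(2\delta+\sqrt2\,\delta^{1/4}+\tfrac12\delta^{1/2}\big).$$
Summing over the squares gives $\Gamma_\delta(V)/n^2\le4/k+4\delta^{1/4}$.

*Lower bound.* Let $L$ be the least integer with $L^2\ln L\ge2\Lambda$. Then $L\ln L$ is of order $\sqrt{\Lambda\ln\Lambda}$. Take the obstruction of Lemma 4. Let $V'$ consist of the blocks of $I$ whose stencil lies in $B$, and let $r=cL$ be the number in (b).

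Consider the criteria associated with $V'$ on $B$, with data $y=Rx^1$ and $R^2=128r$. If $\|x-y\|_\infty<R/8$, property (b) applied to $x/R$ gives $\ell_0(V'x)\ge r$. Otherwise $\frac12\|x-y\|^2\ge r$. Thus $\min G_0\ge r$. On the other hand, (a) gives, for small $\delta$,
$$G_\delta(y;y)\le\frac{R^2\|V'x^1\|^2}{2\delta^2}\le L^{O(1)}e^{2\Lambda-2L^2\ln L}\le1.$$
Therefore $\Gamma_\delta(V')\ge r-1$.

Pack the grid with at least $cn^2/(L^2\ln L)$ disjoint translates of $B$, each carrying a copy of $x^0$. Treat every remaining pixel as a separate tile with value $0$. Add a generic constant on each tile. The indicator of a tile is not affine on a stencil that it meets only partly. The resulting image is thus non-affine on every stencil meeting several tiles, and its vanishing blocks are exactly the copies of $V'$. Proposition 2(ii) and (iii) yield $\Gamma_\delta(V)\ge cn^2/(L\ln L)$. ∎

## 5 An example with bounded gray levels

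The data used for Theorem 3 have a large dynamic range. A simpler construction, which acts as a chain of levers, shows that the error remains logarithmic for bounded images.

**Proposition 3.** *Let $\delta\le1$ and $m=\lceil\log_2(30/\delta)\rceil$. For the Hessian on the $n\times n$ grid, there is an image $y$ with values in $[-10,100]$ such that*
$$\min G_0(\cdot\,;y)-\min G_\delta(\cdot\,;y)\ge\frac12\Big\lfloor\frac n8\Big\rfloor\Big\lfloor\frac n{3m+2}\Big\rfloor.$$

*Proof.* Place $\nu=\lfloor n/8\rfloor\lfloor n/(3m+2)\rfloor$ copies of the cell $\{0,\dots,3m\}\times\{0,\dots,6\}$, separated by one row or column. Congruences below are modulo $3$.

Call *bright* the pixels outside the cells and, in each cell, the pixels $(a,3)$ with $a\equiv0$ and the pixels $(a,6)$ with $a\equiv2$, $a\ge5$. Set $y=100$ on them. On the other pixels, set $y(a,b)=0$ for $b\le3$ and $y(a,b)=5u_a$ for $b\ge4$, where
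$$u_{3k}=(-2)^{k-m+1},\qquad u_{3k+1}=0,\qquad u_{3k+2}=-u_{3k}.$$

The stencils without a bright pixel, which we call *dark*, are based at the points $(a,b)$ with $0\le a\le3m-2$ that satisfy one of the following conditions:

- $b=0$;
- $b=1$ and $a\not\equiv0$;
- $b=2$ and $a\equiv1$;
- $b=4$, and either $a\not\equiv2$ or $a=2$.

The image $y$ is affine on all dark stencils except the one at $(2,4)$, where $\|V_sy\|=15|u_0|\le\delta$. It is constant on entirely bright stencils. If $\mu$ is the number of the remaining *mixed* stencils, then $G_\delta(y;y)\le\mu+\nu/2$.

Now let $x$ be arbitrary, and split its data term into two halves. On a mixed stencil, $\|V_sy\|\ge100-80=20$. If $x$ is affine on $j$ mixed stencils, then $400j\le64\|x-y\|^2$, so $\frac14\|x-y\|^2\ge j$. The first half and the mixed stencils thus contribute at least $\mu$ to $G_0(x;y)$.

Suppose that $x$ is affine on all dark stencils of a cell. Those with $b\le2$ define a single affine function, which agrees with $x$ at the pixels $(3k+1,4)$. On row $4$, the difference between $x$ and this function is affine on $[0,6]$ and on every $[3k,3k+3]$. It vanishes on $[0,6]$, and then on the whole row by induction.

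For $a=3m-3$, we deduce that $x(a,4)-2x(a,2)+x(a,0)=0$, whereas this expression equals $5$ for $y$. The second half of the data term is then at least $25/24$ on the cell. Each cell therefore contributes at least $1$, through a dark stencil or through the data term. Hence $G_0(x;y)\ge\mu+\nu$. ∎

## 6 Conclusion

For both the gradient and the Hessian, the $\ell_2-\ell_0$ optimal value per pixel converges to the $\ell_0$ value, uniformly in the data and in the image size. With $\lambda=\beta=1$, an accuracy $\varepsilon$ corresponds to $\delta\sim\sqrt6\,\varepsilon$ for the anisotropic gradient, and to $\delta=\exp(-\varepsilon^{-2+o(1)})$ for the Hessian. Both statements hold for every potential satisfying Assumption 1.

These are worst-case results about global minimum values, and typical images may behave better. Two points remain open. One is the factor $\sqrt{\ln\Lambda}$ between the bounds of Theorem 3. The other is the exponent of $1/\Lambda$ for bounded gray levels, which our results place between $1/2$ and $1$.

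## References

[1] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[2] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, *A Majorize-Minimize subspace approach for $\ell_2-\ell_0$ image regularization*, SIAM J. Imaging Sci., 6 (2013); arXiv:1112.6272.

[3] M. Dereziński, R. Khanna, and M. W. Mahoney, *Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method*, NeurIPS, 2020.

[4] M. Essafri, L. Calatroni, and E. Soubies, *Exact continuous relaxations of $\ell_0$-regularized criteria with non-quadratic data terms*, arXiv:2402.06483.

[5] R. J. Gardner, P. Gritzmann, and D. Prangenberg, *On the computational complexity of reconstructing lattice sets from their X-rays*, Discrete Math., 202 (1999).

[6] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoret. Comput. Sci., 24 (1983).

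[7] J. Heintz and C.-P. Schnorr, *Testing polynomials which are easy to compute*, STOC, 1980.

[8] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, arXiv:1705.02944.

[9] H. A. Le Thi, T. Pham Dinh, H. M. Le, and X. T. Vo, *DC approximation approaches for sparse optimization*, arXiv:1407.0286.

[10] S. Lefkimmiatis, A. Bourquard, and M. Unser, *Hessian-based norm regularization for image restoration with biomedical applications*, IEEE Trans. Image Process., 21 (2012).

[11] W. Lück, *Approximating $L^2$-invariants by their finite-dimensional analogues*, Geom. Funct. Anal., 4 (1994).

[12] P. Merino, D. Riera, and D. Villacís, *DC optimization for quasinormed total variation image reconstruction*, arXiv:2611.36587.

[13] H. Mohimani, M. Babaie-Zadeh, and C. Jutten, *A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm*, IEEE Trans. Signal Process., 57 (2009).

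[14] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, *Graph Tikhonov regularization and interpolation via random spanning forests*, arXiv:2011.10450.

[15] L. G. Roberts, *Picture coding using pseudo-random noise*, IRE Trans. Inform. Theory, 8 (1962).

[16] E. Soubies, L. Blanc-Féraud, and G. Aubert, *A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization*, SIAM J. Optim., 27 (2017).
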